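\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Proof by Reciprocity of the Necessary Condition for Power Flow Insolvability in Distribution Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wang, Cui, and Wang: a distribution system is at its power flow solvability boundary only if $|V_h|\le\sum_i|Z_{hi}I_i|$ at some bus $h$. The proof applies the triangle inequality to the differential of the bus powers and sums over the buses. Since the impedance matrix is symmetric, the resulting coefficients are exactly the margins in the condition. No matrix transformation, rescaling, or choice of an extremal bus is needed. The same computation shows that a power injection has at most one solution whose margins are all positive.
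\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} feeder with constant-power loads and distributed generators (DGs) has a steady state only for a limited set of power injections. Voltage collapse is associated with the boundary of this set. It is therefore useful to have a test which certifies, from the present phasors alone, that the boundary has not been reached.

Kessel and Glavitsch \cite{KG} proposed to compare each bus voltage with an equivalent voltage drop, a criterion that relies on assumptions about how the currents vary. Reference \cite{BZ} derives a rigorous solvability condition from a fixed-point argument. Wang, Cui, and Wang \cite[Thm.~2]{WCW} proved the condition studied here. They rewrite the power flow Jacobian by Wirtinger calculus, pass through determinant identities to a diagonally dominant matrix, and apply the Levy--Desplanques theorem. Their condition has since been used in optimal power flow \cite{CS} and in admissibility testing \cite{WSL}. The shortest earlier proof we know of is sketched by Dai \cite[App.~A.2]{Dai} in a study of radial networks. It derives a contradiction at a bus where the relative voltage perturbation is largest.

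This paper observes that the Jacobian in current coordinates needs no preparation. By network reciprocity, the sum $\sum_i|Z_{hi}I_i|$ already appears in its $h$th column. The classical summation estimate for column-dominant matrices (cf.\ \cite{Taussky,Varah}), which we carry out directly, then proves the theorem in one display. The theorem and the use of currents as state variables are due to \cite{WCW}. Our contribution is the use of reciprocity in the proof.

Section~\ref{model} sets up the model and the condition, and Section~\ref{main} gives the proof. Section~\ref{example} works out a case of equality. Section~\ref{disc} compares the proof with earlier ones, and Section~\ref{concl} summarizes.

\section{System Model and the Necessary Condition}
\label{model}
We use the per-phase model of \cite[Sec.~II]{WCW}. There is one slack bus with fixed voltage $V_{\mathcal S}$, and there are $n$ constant-power buses, each a load or a DG. The topology is arbitrary. Let $V,I\in\mathbb C^n$ be the voltages at these $n$ buses and the currents leaving the network through them. The network equation is $I=Y_{\mathcal{LS}}V_{\mathcal S}+Y_{\mathcal{LL}}V$ with $Y_{\mathcal{LL}}$ invertible. Thus
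\begin{equation}
V=E-ZI,
\label{net}
\end{equation}
where $Z=-Y_{\mathcal{LL}}^{-1}$ and $E=ZY_{\mathcal{LS}}V_{\mathcal S}$ are constant.

In this model the line joining buses $i$ and $k$ has a single admittance $y_{ik}$, which enters positions $(i,k)$ and $(k,i)$ of the admittance matrix equally. Shunts affect only the diagonal. Eliminating tie buses (a Schur complement) and inverting both preserve symmetry. The model is therefore \emph{reciprocal}:
\begin{equation}
Z_{hi}=Z_{ih}.
\label{recip}
\end{equation}

The bus powers are $S_h=P_h+jQ_h=V_hI_h^*$, where $*$ denotes complex conjugation. By (\ref{net}), $I\mapsto S(I)$ is a real polynomial map from $\mathbb C^n\cong\mathbb R^{2n}$ to itself. Its image is the set of solvable injections, and the boundary of the image is the \emph{solvability boundary}. The power flow Jacobian $J$ is the derivative of this map. The product rule, applied to $S_h(I+tx)$ at real $t=0$, gives
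\begin{equation}
(Jx)_h=V_hx_h^*-I_h^*\sum_{i=1}^nZ_{hi}x_i,\qquad x\in\mathbb C^n.
\label{jac}
\end{equation}
The matrix of this real-linear map in rectangular coordinates is the Jacobian $J^{\mathcal R}$ of \cite{WCW}.

As in \cite{CS}, consider the \emph{margin} at bus $h$,
\begin{equation}
m_h=|V_h|-\sum_{i=1}^n|Z_{hi}I_i|.
\label{margin}
\end{equation}
The necessary condition is that $m_h\le0$ for some $h$. In the language of \cite{WCW}, it says that the $C$-index is at most one.

\section{Main Result}
\label{main}

\subsection{Proof of the Necessary Condition}
The only outside result we use is the inverse function theorem \cite[Thm.~9.24]{Rudin}: if a continuously differentiable map from $\mathbb R^d$ to $\mathbb R^d$ has a nonsingular derivative at a point, then it carries every neighborhood of that point onto a neighborhood of the image point. This is the usual link between the solvability boundary and the Jacobian, on which \cite{WCW} also relies.

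\begin{thm}[Wang, Cui, and Wang]
\label{thm}
Let $(V,I)$ be a power flow solution of the system in Section~\ref{model}. If $J$ is singular at this solution, and in particular if $S(I)$ lies on the solvability boundary, then some bus $h$ satisfies
\begin{equation}
|V_h|\le\sum_{i=1}^n|Z_{hi}I_i|.
\label{cond}
\end{equation}
\end{thm}

\begin{proof}
Apply the triangle inequality to (\ref{jac}) and sum over $h$:
\begin{align}
\sum_h|(Jx)_h|
&\ge\sum_h|V_h||x_h|-\sum_{h,i}|Z_{hi}||I_h||x_i|\nonumber\\
&=\sum_h m_h|x_h|.
\label{key}
\end{align}
The equality follows from (\ref{recip}) on exchanging the names $h$ and $i$ in the double sum. Hence if $Jx=0$ for some $x\ne0$, the margins cannot all be positive, which is (\ref{cond}). On the solvability boundary, $J$ is singular by the inverse function theorem.
\end{proof}

\begin{rmk}
The proof allows zero currents and zero voltages. It also covers the conventional Jacobian in polar voltage coordinates. Indeed, positive margins force every $V_h\ne0$, and $Z$ is invertible, so the change from currents to voltage magnitudes and angles is a local diffeomorphism. Such a change preserves nonsingularity.
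\end{rmk}

\subsection{Systems with Constant-Current Buses}
Suppose that additional buses carry prescribed currents $I^c$. The rows of (\ref{net}) for the constant-power buses become $V=(E-Z^cI^c)-ZI$. Here $Z^c$ is the block coupling the two kinds of buses, and $Z$ is a principal block of the full impedance matrix, hence symmetric. The term in parentheses is constant. So (\ref{recip}) and (\ref{jac}) hold, and the proof of Theorem~\ref{thm} applies unchanged.

\section{An Example}
\label{example}
Take $n=1$, $E=1$, and $Z=r>0$. For real $I\in[0,1/(2r)]$ the margin is $m_1=1-2rI$, and $Jx=m_1x$ for real $x$. Thus (\ref{key}) can hold with equality.

For every complex $I$ we have $\re S=\re I-r|I|^2\le1/(4r)$, with equality at $I=1/(2r)$. The corresponding injection lies on the solvability boundary, and there $m_1=0$. Hence the inequality in (\ref{cond}) cannot be made strict.

\section{Discussions}
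\label{disc}
This section compares the proof with earlier ones and records two complements. None of it is needed for Theorem~\ref{thm}.

The obstacle that earlier proofs work around is a mismatch of indices. Row $h$ of (\ref{jac}) contains the products $Z_{hi}I_h^*$, whereas (\ref{cond}) involves $Z_{hi}I_i$. In \cite{WCW}, the current is moved from one index to the other by forming a complex $2n\times2n$ Jacobian, proving it similar to the real one, swapping its block columns, and factoring the result so that $\det(NM)=\det(MN)$ applies. The Levy--Desplanques theorem is then invoked.

An extremal argument such as that of \cite{Dai} is considerably shorter. In our notation, one assumes positive margins and solves the equations $\delta S_i=0$ to get $|\delta I_i|=|I_i||\delta V_i|/|V_i|$. One substitutes this into a bound for $\delta V=-Z\,\delta I$, selects a bus maximizing $|\delta V_h|/|V_h|$, and cancels the nonzero maximum to reach a contradiction. The proof in Section~\ref{main} omits the elimination, the rescaling by the voltages, and the selection. The mismatch disappears when the rows are added, because the quantity $\sum_{h,i}|Z_{hi}||I_h||x_i|$ is symmetric in $I$ and $x$.

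Neither earlier argument depends on reciprocity, which can fail for devices outside the model, such as phase shifters. For completeness we cover that case too.

\begin{rmk}
Theorem~\ref{thm} holds for an arbitrary matrix $Z$. Given $x\ne0$, choose $h$ minimizing $|I_h/x_h|$ among the buses with $x_h\ne0$. Then $|I_hx_i|\le|I_ix_h|$ for every $i$, so (\ref{jac}) gives
\begin{equation*}
|(Jx)_h|\ge|V_hx_h|-\sum_i|Z_{hi}||I_ix_h|=m_h|x_h|.
\end{equation*}
Thus $Jx=0$ forces $m_h\le0$. This is a one-row variant of the extremal argument in \cite{Dai}, which in turn follows the classical proof of the Levy--Desplanques theorem \cite{Taussky}.
\end{rmk}

Finally, the summation in (\ref{key}) works for finite differences as well as for derivatives.

\begin{prop}
Let $I$ and $I'$ be two states of the system in Section~\ref{model}, with powers $S,S'$ and margins $m,m'$. Then
\begin{equation}
\sum_h|S_h'-S_h|\ge\sum_h\frac{m_h+m_h'}{2}\,|I_h'-I_h|.
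\label{finite}
\end{equation}
In particular, an injection has at most one solution whose margins are all positive.
\end{prop}

\begin{proof}
Put $x=I'-I$, so that $V'-V=-Zx$. Then
\begin{align*}
S_h'-S_h&=V_hx_h^*-(I_h')^*(Zx)_h\\
&=V_h'x_h^*-I_h^*(Zx)_h.
\end{align*}
Treating each expression as in (\ref{key}) gives
\begin{align*}
\sum_h|S_h'-S_h|&\ge\sum_h\Big(|V_h|-\sum_i|Z_{hi}I_i'|\Big)|x_h|,\\
\sum_h|S_h'-S_h|&\ge\sum_h\Big(|V_h'|-\sum_i|Z_{hi}I_i|\Big)|x_h|.
\end{align*}
Their average is (\ref{finite}). If $S=S'$ and all margins are positive, then (\ref{finite}) forces $I=I'$.
\end{proof}

A related result, \cite[Thm.~2]{WSL}, gives uniqueness within any convex set of nonsingular states. The proposition requires no convexity.

\section{Conclusions}
\label{concl}
The necessary condition of \cite{WCW} for a singular Jacobian follows from the product rule, the triangle inequality, and the symmetry of the impedance matrix. The inverse function theorem transfers it to the solvability boundary. The proof covers radial and meshed networks with constant-power and constant-current DGs. It also gives the margins a quantitative meaning: they weight the current changes in a lower bound on the total change of the bus powers.

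\begin{thebibliography}{9}
\bibitem{KG}
P.~Kessel and H.~Glavitsch, ``Estimating the voltage stability of a power system,'' \emph{IEEE Trans. Power Del.}, vol.~1, no.~3, pp.~346--354, 1986.

\bibitem{BZ}
S.~Bolognani and S.~Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' \emph{IEEE Trans. Power Syst.}, vol.~31, no.~1, pp.~163--172, 2016.

\bibitem{WCW}
Z.~Wang, B.~Cui, and J.~Wang, ``A necessary condition for power flow insolvability in power distribution systems with distributed generators,'' arXiv:1707.02675, 2017.

\bibitem{CS}
B.~Cui and X.~A. Sun, ``A new voltage stability-constrained optimal power flow model: Sufficient condition, SOCP representation, and relaxation,'' arXiv:1705.10372, 2017.

\bibitem{WSL}
C.~Wang, E.~Stai, and J.-Y. Le~Boudec, ``A polynomial-time method for testing admissibility of uncertain power injections in microgrids,'' arXiv:1810.06256, 2018.

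\bibitem{Dai}
X.~Dai, ``DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition,'' arXiv:2610.41220, 2026.

\bibitem{Taussky}
O.~Taussky, ``A recurring theorem on determinants,'' \emph{Amer. Math. Monthly}, vol.~56, no.~10, pp.~672--676, 1949.

\bibitem{Varah}
J.~M. Varah, ``A lower bound for the smallest singular value of a matrix,'' \emph{Linear Algebra Appl.}, vol.~11, no.~1, pp.~3--5, 1975.

\bibitem{Rudin}
W.~Rudin, \emph{Principles of Mathematical Analysis}, 3rd~ed. New York: McGraw-Hill, 1976.
\end{thebibliography}

\end{document}
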